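# LADEA: Tight Regret Bounds for Edge Association and Forecast-Based Container Deployment Under Unknown Contention

Claude

*Autonomous unpublished manuscript*

**Abstract**—In multi-edge federated synergy learning, containers are deployed on $B$ of $N$ servers, and each container serves at most $Z$ of $M$ devices per round. For benefits that are $\theta$-Hölder in a $D$-dimensional context, Fu et al. bound the association regret by $O(T^{(2\theta+D)/(3\theta+D)}\log T)$. They leave open a joint analysis of deployment and association under resource contention. We let each benefit be an unknown nonincreasing function of the server load, with curvature at most a known $\kappa\in[0,\infty]$. We assume $\theta\le1$, exogenous contexts, independent bounded noise and an exact optimizer. Under equal sharing ($\kappa=0$), our policy *LADEA* has association regret $O\big((MN)^{\theta/(2\theta+D)}(ZBT)^{(\theta+D)/(2\theta+D)}\big)$, with no logarithm and no penalty for learning the effect of load. We give the corresponding bound for every $\kappa$. When $\theta<D$ and the law of each deployment period's contexts is known in advance, we also bound the joint regret. If $M\ge2ZB$, $N\ge2B$ and capacities may vary over time, both bounds are minimax optimal up to constants independent of $M,N,Z,B,T,\kappa$ and the deployment period.

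**Index Terms**—Edge association, container deployment, resource contention, contextual bandits, minimax regret.

## I. INTRODUCTION

Federated synergy learning (FSyL) lets weak devices train large models by moving some layers to edge servers. The federation occasionally chooses which servers host the training service, and in every round it assigns devices to those servers. The time saved by an assignment is unknown and must be learned.

The CODEA framework of Fu et al. [1] treats this as a contextual bandit problem. Its learning guarantee [1, Theorem 3] is an association regret of order $T^{(2\theta+D)/(3\theta+D)}\log T$ for given deployments. The smaller exponent $(\theta+D)/(2\theta+D)$ is classical for single actions [2], [3], and is nearly attained by combinatorial algorithms in the Lipschitz case [4]. In those results, however, the mean of an arm does not depend on which other arms are selected. Two questions raised in [1, Section VII] therefore remain.

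1) *How much does it cost to learn contention?* Devices on one server compete for bandwidth and computation. An observation made at one load need not predict the benefit at another.

2) *How much does it cost to learn deployment together with association?* A server without a container gives no feedback, and a poor deployment cannot be corrected until the next global update.

We address both with *LADEA*, a policy for Load-Aware Deployment and Edge Association. All results assume $\theta\le 1$, exogenous contexts, independent bounded noise, known regularity parameters and exact optimization. Our contributions are as follows.

- We bound the association regret for a family of contention models running from equal sharing to arbitrary monotone contention. At accuracy $\varepsilon$, contention multiplies the required number of observations by $\min\{Z,1/\varepsilon,1+\sqrt{\kappa/\varepsilon}\}$. The main tool is a paired predictor that learns load effects without a logarithmic loss.
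- For $\theta<D$, we bound the joint regret against an oracle that redeploys optimally in every period, when both sides have the same forecast of that period. Without forecasts, we obtain a bound against the best fixed deployment.
- For $M\ge2ZB$, $N\ge2B$ and time-varying capacities, we prove that the association bound and the forecast-based joint bound are optimal up to constants.

## II. BACKGROUND AND MOTIVATION

### A. CODEA Preliminary

CODEA deploys containers greedily by coverage. It divides the context space into cubes and keeps one empirical mean per device, server and cube. As in CC-MAB [5], it explores under-sampled cubes and otherwise maximizes the estimated benefit.

### B. Challenges of Contention and Deployment

1) *Impact of load.* Consider one server with even capacity $Z$ and at least $Z$ devices. Suppose each device gains exactly $1-0.9\ell/Z$ when $\ell$ devices are served. Every observation is positive, so maximizing a sum of load-independent estimates fills the server and earns $0.1Z$. Serving $Z/2$ devices earns $0.275Z$.

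**Observation 1:** Ignoring load can cause linear regret, even when its effect is affine.

2) *Impact of local estimation.* One remedy makes every load a separate arm, which multiplies the number of arms by $Z$. Another runs a linear bandit in each cube. But linear bandits with changing action sets have an unavoidable logarithmic factor in their regret [6], which arises from features of geometrically growing size.

**Observation 2:** A small change in load needs only a rough slope estimate. A rough slope can be shared across a large region of contexts, so each cube need not learn every scale itself.

3) *Impact of slow deployment.* If a new context makes one of two servers better, a wrong guess is paid for throughout the period, however quickly it is detected.

**Observation 3:** Each unknown quantity costs both the observations needed to estimate it and the length of one period.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

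There are $M$ devices, $N$ servers and $T$ rounds. The rounds form $T/\tau$ *epochs* of length $\tau$, the counterpart of $T_g$ in [1].

The *state* of round $t$ consists of the contexts $x_m^t\in[0,1]^D$, the set $Q_n^t$ of devices covered by each server, and integer capacities $Z_n^t\le Z$. The whole state is revealed at the start of the round. The *scenario* $\omega_e$ is the list of states in epoch $e$.

### A. Deployment Benefit Model

A deployment is a set $\mathcal B$ of $B$ servers. As in [1], its benefit is
$$DU(\mathcal B,\omega)=\alpha\sum_{n\in\mathcal B}|Q_n|+(1-\alpha)\Big|\bigcup_{n\in\mathcal B}Q_n\Big|,$$
where $\alpha\in[0,1]$ and coverage is measured in the first round of the epoch.

### B. Association Benefit Model

An association $\mathcal Z$ gives the servers $n\in\mathcal B$ disjoint sets $A_n\subseteq Q_n^t$ with $|A_n|\le Z_n^t$. Each $m\in A_n$ makes a *play* of the pair $(m,n)$ at the point
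$$z=(x,u)=(x_m^t,|A_n|/Z).$$
There are at most $K=ZB$ plays per round.

A play returns an outcome $Y\in[-1,1]$ with unknown mean $f_{m,n}(z)$. The outcome is drawn with fresh independent randomness from a law that depends only on $(m,n,z)$. For any family of functions $g=(g_{m,n})$, put
$$CU_g^t(\mathcal Z)=\sum_{n\in\mathcal B}\sum_{m\in A_n}g_{m,n}(x_m^t,|A_n|/Z).$$

**Definition 1 (Contention Class).** Fix $\theta\in(0,1]$, $\mathcal L>0$ and $\kappa\in[0,\infty]$. The family $f$ belongs to $\mathcal F_\kappa$ if every $f_{m,n}:[0,1]^D\times[0,1]\to[-1,1]$ satisfies the following.

- $|f_{m,n}(x,u)-f_{m,n}(x',u)|\le\mathcal L\|x-x'\|_\infty^\theta$.
- $f_{m,n}(x,\cdot)$ is nonincreasing.
- If $\kappa<\infty$, then $f_{m,n}(x,\cdot)$ has a $\kappa$-Lipschitz derivative.

When bandwidth and computation are shared equally, transmission and server times are proportional to the load. This gives $\kappa=0$, as do load-independent benefits. The class $\mathcal F_\infty$ permits any monotone contention, including sudden overload.

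### C. Problem Formulation

The states form an arbitrary *exogenous* process: it is unaffected by decisions and independent of the outcome randomness. The federation knows all model parameters except $f$ and the outcome laws.

**Association problem $\mathcal P_A$.** The deployment of each round is prescribed as part of the exogenous process. The regret, as in [1, Definition 3], is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{\mathcal Z}CU_f^t(\mathcal Z)-CU_f^t(\mathcal Z^t)\Big].$$
No decision of the learner lasts longer than one round, so we set $\tau=1$ for this problem.

**Joint problem $\mathcal P_J$.** Before epoch $e$, the federation receives a *forecast* $\pi_e$ and chooses $\mathcal B_e$. The forecast is the conditional law of $\omega_e$ given all exogenous information disclosed so far. Examples are a known mobility model, and a state that is observed before deployment and stays constant during the epoch. Define
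$$V_g(\mathcal B,\omega_e)=DU(\mathcal B,\omega_e)+\sum_{t\in e}\max_{\mathcal Z}CU_g^t(\mathcal Z).$$
The oracle knows $f$ and receives the same forecasts. The regret is
$$\mathcal R(T)=\mathbb E\sum_e\Big[\max_{\mathcal B}\int V_f(\mathcal B,\omega)\,d\pi_e(\omega)-DU(\mathcal B_e,\omega_e)-\sum_{t\in e}CU_f^t(\mathcal Z^t)\Big].$$

### D. Problem Analysis

Put $d=D/\theta$ and $\rho=KT/(MN)$, and define
$$\Lambda(\varepsilon)=\min\Big\{Z,\ \frac1\varepsilon,\ 1+\sqrt{\frac\kappa\varepsilon}\Big\}.$$
If $\rho\ge1+\tau$, let $\varepsilon_*\in(0,1]$ be the unique solution of
$$\Lambda(\varepsilon)\,\varepsilon^{-d}\,(\varepsilon^{-2}+\tau)=\rho.\tag{1}$$
Otherwise let $\varepsilon_*=1$. Write $\Lambda_*=\Lambda(\varepsilon_*)$.

The three factors in (1) count distinguishable loads, distinguishable contexts, and the rounds spent on each combination. We will show that $\varepsilon_*$ is the optimal regret per service slot.

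Throughout, $C$ and $c$ denote positive constants that depend only on $(\theta,D,\mathcal L)$, as do the constants in $\asymp$.

## IV. DESIGN OF LADEA

### A. Overview of LADEA

Each device–server pair has one predictor at every level $j\ge1$. At a given point, the predictor either answers with accuracy about $2^{-j}$ or abstains. Each play is sent to the first level that abstained on it. Set
$$J=\lceil\log_2(1/\varepsilon_*)\rceil,\qquad \varepsilon_j=2^{-\min\{j,J\}},\qquad k_j=512\cdot4^j\big(1+(J-j)_+\big).$$

Let $\mathcal C_j$ be the coarsest partition of $[0,1]^D$ into equal dyadic cubes with $\mathcal L\cdot\mathrm{side}^\theta\le2^{-j}$. These partitions are nested, and $|\mathcal C_j|\asymp2^{jd}$.

LADEA uses paired predictors if $\Lambda_*=1+\sqrt{\kappa/\varepsilon_*}$, and grid predictors otherwise. We distinguish between *storing* an outcome and *reading* it. An unread outcome has no influence on any decision.

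### B. Load-Aware Benefit Prediction

*1) Grid Predictor Design:* An association is *admissible* if every $|A_n|$ is a multiple of $\lceil\varepsilon_*Z\rceil$. There are at most $\Lambda_*$ positive admissible loads. The family $\Phi_j$ of *cells* consists of the products of a cube in $\mathcal C_j$ and one such load, divided by $Z$.

A cell abstains until it has received $k_j$ plays. From then on it answers with their average outcome and discards further plays.

*2) Paired Predictor Design:* All associations are admissible. Let $h_j$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\kappa h_j^2\le2^{-j}$. The cells in $\Phi_j$ are the products of a cube in $\mathcal C_j$ and a dyadic interval of length $h_j$.

Each cell $P\in\Phi_j$ is open or closed and has a generation number $r$. It starts closed, with $r=0$. An open cell holds a reference load $w$, a reference value $\bar Y$, and two stocks of unread plays.

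The level-$j$ predictor also has a *slope register* $(s,S)$ for each $0\le s<j$ and $S\in\Phi_{j-s}$. This register is *full* once it has $(s+1)k_j$ entries.

A closed cell abstains everywhere. An open cell $P$ treats a point $(x,u)\in P$ as follows.

- If $|u-w|\le2^{-j}h_j$, it answers $\bar Y$.
- Otherwise, choose $s$ with $2^{-s-1}h_j<|u-w|\le2^{-s}h_j$, and let $S\in\Phi_{j-s}$ contain $P$. If register $(s,S)$ is full, with average $\hat b$, the cell answers $\bar Y+(u-w)\hat b$. If not, it abstains.

**Algorithm 1: Level-$j$ paired update with a play $(x,u,Y)$ in cell $P$.**

1. If the predictor currently answers at $(x,u)$, discard the play.
2. Otherwise, if $P$ is closed, store the play unread. Once $3\cdot2^rk_j$ plays are stored:
   - Sort them by load, breaking ties by arrival.
   - Read the middle third. Let $w$ be its average load and $\bar Y$ its average outcome.
   - Keep the lower and upper thirds as unread stocks, and open $P$.
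3. Otherwise $P$ is open, and the register $(s,S)$ needed at $(x,u)$ is not full.
   - Remove the oldest play $(x',u',Y')$ from the lower stock if $u>w$, and from the upper stock if $u<w$.
   - Read $Y$ and $Y'$, and enter $(Y-Y')/(u-u')$ in the register.
   - If that stock is now empty, discard the other stock, close $P$, and increase $r$ by one.

Keeping the stocks unread matters. The policy decides where to play from its estimates, so it could otherwise favor cells with lucky outcomes and bias a slope that many other cells use.

*3) Theoretical Analysis:* Put $H_j=|\Phi_j|$. In both designs the cells are nested across levels, and
$$H_{j-s}\le C2^{-sd}H_j,\qquad H_j\le C\Lambda_*2^{jd+(j-J)_+}.\tag{2}$$
For paired predictors, the second bound uses $1/h_j\le2(1+\sqrt{\kappa2^j})$.

**Theorem 1 (Predictor Guarantee).** *Let $f\in\mathcal F_\kappa$. Condition on the exogenous process, and fix a pair $(m,n)$ and a level $j$ in Algorithm 2 below. There are random variables $\xi_P\ge0$, $P\in\Phi_j$, with the following properties.*

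*(a) Every answer ever given at a point $z\in P$ is within $8\cdot2^{-j}+\xi_P$ of $f_{m,n}(z)$.*

*(b) For all $y>0$, $\Pr(\xi_P>y)\le8\exp(-k_jy^2/128)$.*

*(c) If $\nu_P$ counts the plays in $P$ sent to this predictor, then $\sum_P\nu_P^2\le CH_j(k_j+\tau)^2$ always holds.*

Appendix A gives the proof. By part (c), the paired predictor consumes no more data, up to a constant, than one average per cell would.

### C. Online Deployment and Edge Association

*1) LADEA Algorithm Design:* For a given pair, the *depth* of a point $z$ is the largest $j\ge0$ such that levels $1,\dots,j$ all answer at $z$. It is finite, because a predictor without data abstains.

At depth $0$, the *index* is $U_{m,n}(z)=1$. At depth $j\ge1$, it is the level-$j$ answer plus $9\varepsilon_j$, clipped to $[-1,1]$. In $V_U$, the maximum ranges over admissible associations.

**Algorithm 2: LADEA.** For each epoch $e$:

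1. Freeze the depths and the indices, and call the indices $U_e$.
2. Deploy a maximizer of $\int V_{U_e}(\mathcal B,\omega)\,d\pi_e(\omega)$. In $\mathcal P_A$, use the prescribed deployment.
3. In each round $t$, choose an admissible association that maximizes $CU_{U_e}^t$.
4. At the end of the epoch, process its plays in order. Send each play of frozen depth $j$ to the level-$(j+1)$ predictor of its pair.

*2) Theoretical Analysis:* The next two theorems are our main result.

**Theorem 2 (Regret Upper Bound).** *Consider $\mathcal P_A$, or $\mathcal P_J$ with $\theta<D$. For every $\kappa\in[0,\infty]$, every $f\in\mathcal F_\kappa$ and every exogenous process, LADEA satisfies*
$$\mathcal R(T)\le C\,ZBT\,\varepsilon_*.$$

**Theorem 3 (Regret Lower Bound).** *Let $M\ge2ZB$, $N\ge2B$ and $\kappa\in[0,\infty]$. For every policy for $\mathcal P_A$ or $\mathcal P_J$, there is an instance with $f\in\mathcal F_\kappa$ on which*
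$$\mathcal R(T)\ge c\,ZBT\,\varepsilon_*.$$
*The states of this instance are constant within epochs and may all be announced in advance. Its capacities may vary over time, but they all equal $Z$ when $\kappa=0$.*

Forecasts can be removed if the benchmark is weakened.

**Corollary 1 (No Forecast).** *Let $\theta<D$ and $f\in\mathcal F_\kappa$, and let the scenarios be an arbitrary unknown sequence fixed in advance. Replace Step 2 by exponential weights over deployments, with gains $V_{U_e}(\mathcal B,\omega_e)$. The expected regret against the best fixed deployment, used with optimal associations in every round, is at most*
$$CKT\varepsilon_*+(MB+K\tau)\sqrt{\frac{T}{2\tau}\ln\binom NB}.$$

Theorem 2 and Corollary 1 are proved in Appendix B, and Theorem 3 in Appendix C.

## V. PERFORMANCE COMPARISON

Solving (1) makes the guarantees explicit. Statements of optimality below are under the hypotheses of Theorems 2 and 3.

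**Case 1 (Equal Sharing).** For $\mathcal P_A$ with $\kappa=0$, the minimax regret is of order
$$\min\Big\{ZBT,\ (MN)^{\frac{\theta}{2\theta+D}}(ZBT)^{\frac{\theta+D}{2\theta+D}}\Big\}.\tag{3}$$
Compared with [1, Theorem 3], the exponent of $T$ is smaller. The logarithm and the additive term containing $\sum_{k\le ZB}\binom Mk$ both disappear. Treating loads as separate arms would multiply the second expression in (3) by $Z^{\theta/(2\theta+D)}$.

**Case 2 (General Contention).** For $\mathcal P_A$,
$$\varepsilon_*\asymp\min\Big\{1,\ \Big(\frac Z\rho\Big)^{\frac1{d+2}},\ \rho^{-\frac1{d+3}},\ \rho^{-\frac1{d+2}}+\Big(\frac{\sqrt\kappa}{\rho}\Big)^{\frac1{d+5/2}}\Big\}.$$
For $\kappa=\infty$ and $1\le\rho\le Z^{d+3}$, the minimax regret grows as $T^{(2\theta+D)/(3\theta+D)}$. The exponent of [1] is thus the correct one for arbitrary monotone contention over this range of horizons.

**Case 3 (Joint Deployment).** For $\mathcal P_J$ with $\kappa=0$,
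$$\varepsilon_*\asymp\min\Big\{1,\ \rho^{-\frac{\theta}{2\theta+D}}+(\tau/\rho)^{\frac\theta D}\Big\}.$$
For $\rho\ge1$, the joint regret therefore has the order of (3) exactly when $\tau=O(\rho^{2\theta/(2\theta+D)})$.

## VI. RELATED WORK

**Contextual Combinatorial Bandits:** The exponent of $T$ in (3) is familiar from [2], [3], and we do not claim it as new. ACC-UCB [4] has regret $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$ for Lipschitz means, where $\bar D$ is an instance-dependent dimension. Qin and Zhang [7] obtain $\tilde O(\sqrt{KAT\log|\mathcal F|})$ for $A$ arms and a finite class $\mathcal F$, with extensions to infinite classes. In our setting both $A$ and the entropy of the class carry a factor $MN$, and encoding loads as arms multiplies $A$ by $Z$. For non-contextual semi-bandits, CMOSS [8] removes $\log T$ and retains a factor $\log K$. None of these bounds gives the dependence on contention and deployment in (1).

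**Shared Resources and Slow Decisions:** Load-dependent rewards without device contexts are studied in [9], [10], [11]. Delayed and batched feedback [12], [13] cause effects related to our term $\tau$. In Theorem 3 feedback is immediate, and that term comes only from the commitment to a deployment.

**Techniques:** Bounding failures of optimism in expectation comes from MOSS [14] and is also used in [8]. Routing observations to accuracy levels to preserve independence follows Auer [15], and abstaining predictors follow [16]. Splitting data into thirds to fit a line appears in Bartlett [17], and differencing away a nonparametric component appears in Yatchew [18]. Rounding loads down parallels price rounding in [19]. The lower bound uses Assouad's method [20]. To our knowledge, the slope registers shared across scales and fed from renewable unread stocks are new, as is the characterization (1).

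## VII. DISCUSSION

**Practical Implications:** Equation (1) shows that redeploying more often than once every $\varepsilon_*^{-2}$ rounds does not improve the order of the regret bound.

If benefits are known to be load-independent, grid predictors can pool all loads in each cube and admit every association. Step 3 is then a minimum-cost flow problem, so (3) is attained in polynomial time. Independence within a round is also unnecessary in this case. Each average receives at most one outcome per round, chosen before it is drawn, so its martingale bound still applies.

**Limitations and Future Directions:** In general we claim no polynomial running time, since Step 2 contains maximum coverage. We do not treat contexts that react to decisions, unknown $\theta$ or $\kappa$, or the joint upper bound for $D=\theta=1$. Corollary 1 is not claimed to be tight. The results concern benefit regret rather than the accuracy of the trained model, and we report no experiments.

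## VIII. CONCLUSION

Under the hypotheses of Theorems 2 and 3, edge association and forecast-based joint deployment have minimax regret $\Theta(ZBT\varepsilon_*)$, with $\varepsilon_*$ given by (1). Equal sharing adds only a constant factor to the cost of learning. Stronger contention enters through $\Lambda$, and slow deployment enters through the epoch length.

## APPENDIX A: PROOF OF THEOREM 1

Write $f=f_{m,n}$, $k=k_j$ and $h=h_j$.

**Reading order.** Given the exogenous process, generate in advance an independent outcome for every round, pair and load. The algorithm reads each entry of this table at most once. The entry or pair of entries read next, and the way it is used, are determined by earlier readings and any internal randomness. Hence, conditionally on these, the new entries have their original laws.

The centered terms of any one reference average or register are therefore martingale differences in reading order. If the average is never completed, pad it with zeros. For an average $\eta$ of $p$ such terms, each with conditional range of length at most $R$, the Azuma–Hoeffding inequality gives
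$$\Pr(|\eta|>y)\le2\exp(-2py^2/R^2).\tag{4}$$

**Grid predictors.** The bias of an answer is at most $2^{-j}$. Let $\xi_P$ be the absolute centered average of the cell. Then (a) holds, and (b) follows from (4). After the epoch in which a cell fills, no play in it is sent to this level. Thus $\nu_P\le k+\tau$, which proves (c).

The rest of this appendix concerns paired predictors.

**Step 1: Variation of the slope.** Consider a level-$i$ cell with $i\le j$. For fixed $x$, the derivative $\partial_uf(x,u)$ is within $\kappa h_i\le2^{-i}/h_i$ of the secant slope over the cell's load interval. The secant slopes at two contexts in the cell differ by at most $2\cdot2^{-i}/h_i$. Every such secant slope has magnitude at most $2/h_i$. Since $h_i\ge h$, we obtain
$$\operatorname{osc}_S\,\partial_uf\le\frac{4\cdot2^{s-j}}{h}\quad(S\in\Phi_{j-s}),\qquad|\partial_uf|\le\frac3h.\tag{5}$$
Here $\operatorname{osc}_S$ is the largest difference between two values on $S$, and the second bound uses $i=j$.

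**Step 2: Bias.** Consider an answer at $(x,u)\in P$. Let $(x_i,u_i)$ be the points of the plays that form $\bar Y$. Replacing each $x_i$ by $x$ changes the average of their means by at most $2^{-j}$.

Now expand $f(x,u_i)$ around $w$. The linear terms cancel because $w$ is the average load, and each remainder is at most $\kappa h^2/2$. So the average of the means is within $2\cdot2^{-j}$ of $f(x,w)$.

If $|u-w|\le2^{-j}h$, then (5) gives $|f(x,u)-f(x,w)|\le3\cdot2^{-j}$.

Otherwise the answer uses a register $(s,S)$. By the mean value theorem, $f(x,u)=f(x,w)+(u-w)b$, where $b$ is a value of $\partial_uf$ in $P\subseteq S$.

Each entry of the register comes from two points $(x_1,u_1)$ and $(x_2,u_2)$ in one level-$j$ cell inside $S$. They lie weakly on opposite sides of that cell's reference load at the time, so
$$|u_1-u_2|>2^{-s-1}h.\tag{6}$$
The conditional mean of the entry is
$$\frac{f(x_1,u_1)-f(x_1,u_2)}{u_1-u_2}+\frac{f(x_1,u_2)-f(x_2,u_2)}{u_1-u_2}.$$
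The first term is a value of $\partial_uf$ in $S$. By (6), the second has magnitude at most $2\cdot2^{s-j}/h$. By (5), their sum is within $6\cdot2^{s-j}/h$ of $b$. Multiplying by $|u-w|\le2^{-s}h$ gives an error of at most $6\cdot2^{-j}$.

In both cases the total bias is at most $8\cdot2^{-j}$.

**Step 3: Noise.** Let $\eta_r$ be the centered reference average of generation $r$ of $P$. Let $\eta'_s$ be $2^{-s}h$ times the centered average of the register $(s,S)$ with $S\supseteq P$. Set
$$\xi_P=\sup_r|\eta_r|+\max_s|\eta_s'|.$$
Step 2 now gives (a).

By (6), each register entry multiplied by $2^{-s}h$ lies in $[-4,4]$. With $q=\exp(-ky^2/128)$, inequality (4) gives
$$\Pr(|\eta_r|>y/2)\le2q^{r+1},\qquad\Pr(|\eta'_s|>y/2)\le2q^{s+1}.$$
For $q\le1/2$, these probabilities sum to at most $4q/(1-q)\le8q$. For $q>1/2$, the bound $8q$ is trivial. This proves (b).

**Step 4: Counting.** Let $a_{P,s}$ count the entries that $P$ contributes to its scale-$s$ register, and put $a_P=\sum_sa_{P,s}$.

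Ending generation $i$ takes at least $2^ik$ entries. If the last generation of $P$ is $r$, then $a_P\ge k(2^r-1)$. Consequently $P$ stores at most $3k(2^{r+1}-1)\le3k+6a_P$ plays. It opens at most $r+1\le1+a_P/k$ times.

Consider a play discarded in Step 1 of Algorithm 1. The predictor abstained at its point when the epoch began, but answers when the play is processed. So either $P$ opened during this update, or $P$ kept its reference load and the required register filled during this update. Charge the play to that event.

A pair has at most $\tau$ plays per epoch, so each event receives at most $\tau$ charges. Let $b_{P,s}$ count the plays in $P$ charged to the filling of its scale-$s$ register. Then
$$\nu_P\le3k+7a_P+\tau(1+a_P/k)+\sum_sb_{P,s}.$$

For each $S\in\Phi_{j-s}$, we have $\sum_{P\subseteq S}a_{P,s}\le(s+1)k$ and $\sum_{P\subseteq S}b_{P,s}\le\tau$. As vectors indexed by $P$,
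$$\|a_{\cdot,s}\|_2\le(s+1)k\sqrt{H_{j-s}},\qquad\|b_{\cdot,s}\|_2\le\tau\sqrt{H_{j-s}}.$$
The triangle inequality and (2) give
$$\|\nu\|_2\le C(k+\tau)\sqrt{H_j}\Big(1+\sum_{s\ge0}(s+1)2^{-sd/2}\Big)\le C(k+\tau)\sqrt{H_j}.$$
This proves (c). ∎

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

**Step 1: Decomposition.** Fix a tie-breaking rule, so that the oracle's decisions are functions of the exogenous process.

With grid predictors, remove devices from each oracle server by a fixed rule until its load is admissible. At most $\lceil\varepsilon_*Z\rceil-1\le\varepsilon_*Z$ devices are removed per server. Each contributed at most $1$, and by monotonicity the remaining devices lose nothing. With paired predictors, remove no devices.

Call the resulting plays the *comparator plays*. Their total benefit is at least the oracle's association benefit minus $KT\varepsilon_*$.

Past outcome randomness is independent of the exogenous process. Thus $\pi_e$ is still the law of $\omega_e$ given the federation's whole history. By Steps 2 and 3 of Algorithm 2, LADEA's expected deployment benefit plus total index is at least that of the comparator. In $\mathcal P_A$, Step 3 alone gives this. Hence
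$$\mathcal R(T)\le KT\varepsilon_*+\mathbb E\sum_{\text{comparator plays}}(f-U)+\mathbb E\sum_{\text{LADEA plays}}(U-f),\tag{7}$$
where each play is evaluated with the index of its epoch.

Each sum is at most $2KT$, which settles the case $\varepsilon_*=1$. From now on assume (1), and condition on the exogenous process.

**Step 2: Index errors.** For a level-$j$ cell $P$ of a given pair, put $\zeta_{j,P}=(\xi_P-\varepsilon_j)_+$. At a point of $P$ with depth $j$, Theorem 1(a) gives
$$-\zeta_{j,P}\le U-f\le18\varepsilon_j+\zeta_{j,P}.\tag{8}$$
Clipping preserves these inequalities because $f\in[-1,1]$. They also hold at depth $0$, with $\zeta=0$.

Let $\lambda_j=k_j\varepsilon_j^2/512$. This equals $1+J-j$ for $j\le J$, and $4^{j-J}$ for $j\ge J$. By Theorem 1(b),
$$\mathbb E\zeta_{j,P}^2\le\int_0^\infty16y\exp\Big(-\frac{k_j(\varepsilon_j^2+y^2)}{128}\Big)dy=\frac{2\varepsilon_j^2}{\lambda_j}\exp(-4\lambda_j)\le\sigma_j^2,$$
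where $\sigma_j=2\varepsilon_j\exp(-2\lambda_j)$. Summing separately over $j\le J$ and $j>J$ gives $\sum_j\sigma_j\le C2^{-J}$.

**Step 3: Comparator plays.** After conditioning, each comparator play has a fixed pair and a fixed point. Let $P_j$ be the level-$j$ cell of that point. Whatever its depth, (8) gives $f-U\le\sum_j\zeta_{j,P_j}$. The first expectation in (7) is therefore at most $CKT2^{-J}$.

**Step 4: LADEA plays.** The plays of depth $j$ are exactly those sent to level $j+1$. Put
$$W_j=MN\,H_{j+1}(k_{j+1}+\tau).$$
By Theorem 1(c) and the Cauchy–Schwarz inequality, there are at most $CW_j$ such plays.

For $j\ge1$ and $P\in\Phi_{j+1}$, let $P^\uparrow\in\Phi_j$ contain $P$. The bound in Theorem 1(c) holds for every outcome, so for each pair
$$\mathbb E\sum_P\nu_P\zeta_{j,P^\uparrow}\le C\sqrt{H_{j+1}}\,(k_{j+1}+\tau)\Big(\sum_P\mathbb E\zeta_{j,P^\uparrow}^2\Big)^{1/2}\le CH_{j+1}(k_{j+1}+\tau)\sigma_j.$$
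By (8), the second expectation in (7) is at most
$$18KT2^{-J}+C\sum_{j<J}W_j2^{-j}+C\sum_{j\ge J}W_j\sigma_j,\tag{9}$$
where we used $\sigma_j\le2\cdot2^{-j}$ for $j<J$.

For $j<J$, we have $k_{j+1}\le C4^j(J-j)\le C4^J$. Equations (1) and (2) then give
$$W_j\le CKT\,2^{-d(J-j)}.$$
If $d>1$, the first sum in (9) is thus at most $CKT2^{-J}$. If $\tau=1$, the sharper estimate $W_j\le CKT(J-j)2^{-(d+2)(J-j)}$ gives the same conclusion for $d=1$ as well.

For $j\ge J$, the same equations give $W_j\le CKT\,2^{(d+3)(j-J)}$. Since $\sigma_j=2^{1-J}\exp(-2\cdot4^{j-J})$, the last sum is also at most $CKT2^{-J}$.

As $2^{-J}\le\varepsilon_*$, Theorem 2 follows from (7). ∎

**Proof of Corollary 1.** For $E$ rounds, $p$ experts and any gains in $[0,1]$, suitably tuned exponential weights has mixture gain within $\sqrt{(E/2)\ln p}$ of every expert [21, Theorem 2.2].

Our gains $V_{U_e}(\mathcal B,\omega_e)$ lie in $[0,MB+K\tau]$, and all of them can be computed after epoch $e$. They are determined before $\mathcal B_e$ is drawn, because the indices are frozen and the scenarios are fixed. So the expected gain of the sampled deployment equals the expected mixture gain.

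Apply the cited bound with $E=T/\tau$ and $p=\binom NB$. Inequality (7) then holds for the best fixed deployment, with the stated additional term. The comparator plays are deterministic, so Steps 2–4 apply unchanged. ∎

## APPENDIX C: PROOF OF THEOREM 3

Put $\varepsilon=c_0\varepsilon_*$, where the constant $c_0\le1/20$ is chosen in Step 2. Outcomes take values in $\{-1,1\}$.

**Step 1: Benefit functions.** Define
$$\Delta=\Big\lceil Z\max\big\{13\varepsilon,\ 5\sqrt{\varepsilon/\kappa}\big\}\Big\rceil,\qquad I=\Big\lceil\frac Z{2\Delta}\Big\rceil,$$
with $I=1$ when $\kappa=0$. Both $I\ge1$ and $I\ge Z/(2\Delta)$ hold, so $I\ge c_1\Lambda(\varepsilon)\ge c_1\Lambda_*$ for an absolute constant $c_1>0$.

If $I=1$, put $\ell_1=Z$ and $\psi_1\equiv1$. Otherwise, for $1\le i\le I$, put $\ell_i=Z-(I-i)\Delta$ and
$$\psi_i(u)=\cos^2\Big(\frac{\pi(Zu-\ell_i)}{\Delta}\Big)\,\mathbf 1\{|Zu-\ell_i|\le\Delta/2\}.$$
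In either case $\ell_i>Z/2$, and at most one $\psi_i$ is nonzero at any $u$.

Choose a grid $X\subset[0,1]^D$ with spacing $(2\varepsilon/\mathcal L)^{1/\theta}$ and $|X|\ge(\mathcal L/(2\varepsilon))^d$. Every map $g:X\to\{-\varepsilon,0,\varepsilon\}$ satisfies the Hölder condition. Extend it by $\min_{x'\in X}\{g(x')+\mathcal L\|x-x'\|_\infty^\theta\}$, clipped to $[-\varepsilon,\varepsilon]$. For such maps $g_{m,n,i}$, let
$$f_{m,n}(x,u)=\frac{3-u}4+\sum_{i=1}^Ig_{m,n,i}(x)\psi_i(u).$$

These functions are Hölder in $x$ and take values in $[0.45,0.8]$. For $I=1$ they are affine and decreasing in $u$. For $I>1$, the $u$-derivative of the sum has magnitude at most $\pi\varepsilon Z/\Delta<1/4$. Its Lipschitz constant is at most $2\pi^2\varepsilon Z^2/\Delta^2\le\kappa$. Hence $f\in\mathcal F_\kappa$.

Let $\beta(\ell)=\ell(3-\ell/Z)/4$, which has derivative at least $1/4$ on $[0,Z]$. Suppose server $n$ serves a set $A$ of devices with common context $x$, where $|A|\le\ell_i$. We claim that its benefit is at most
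$$\beta(\ell_i)+\psi_i(|A|/Z)\sum_{m\in A}g_{m,n,i}(x).\tag{10}$$
If $I=1$ or $\ell_i-|A|<\Delta/2$, only $\psi_i$ is active, and the claim follows because $\beta$ increases. Otherwise $\psi_i$ vanishes. The other terms then add at most $\varepsilon Z\le\Delta/13$, while $\beta(|A|)\le\beta(\ell_i)-\Delta/8$.

**Step 2: States.** We distinguish two cases.

- *Short epochs*, $\tau\le\varepsilon_*^{-2}$. Form $G=\lfloor M/(2Z)\rfloor$ disjoint groups of $2Z$ devices, and put $b=B$. This case includes $\mathcal P_A$.
- *Long epochs*, $\tau>\varepsilon_*^{-2}$. Form $G=\lfloor M/Z\rfloor$ disjoint groups of $Z$ devices, and put $b=2B$.

In both cases $G,N\ge b$. Split the groups and the servers into blocks of size $b$, ignoring remainders. Take the $b$ cyclic matchings between each group block and each server block. This gives
$$b\lfloor G/b\rfloor\lfloor N/b\rfloor\ge\frac{MN}{16K}$$
edge-disjoint matchings of size $b$.

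A *type* consists of one such matching, a point $x\in X$, and an index $i\le I$. Let $T_0$ be the least multiple of $\tau$ that is at least $\varepsilon_*^{-2}$. Present each type for $T_0$ consecutive rounds, in nondecreasing order of $i$, and stop at round $T$.

There are enough types. Indeed, $T_0\ge(\varepsilon_*^{-2}+\tau)/2$, so for small enough $c_0=c_0(\theta,D,\mathcal L)$,
$$\frac{MN}{16K}\,|X|\,I\,T_0\ge\frac{MN}K\Lambda_*\varepsilon_*^{-d}(\varepsilon_*^{-2}+\tau)\ge\frac{MN}K\rho=T.$$

During a type, all devices have context $x$. Each matched server covers only devices of its own group, and the other servers cover none. Steps 3 and 4 restrict the load to at most $\ell_i$.

The values $g_{m,n,i}(x)$ on the matched pairs therefore affect no observation made before this type begins. An earlier type uses different pairs, a different point of $X$, or loads at most $\ell_i-\Delta$, where $\psi_i=0$.

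We now draw these values from independent uniform signs, and set all unspecified grid values to zero. The states do not depend on the signs.

**Step 3: Short epochs.** Each matched server has capacity $\ell_i$ and covers $2\ell_i$ devices, arranged in $\ell_i$ couples. For each type and couple, a sign $\sigma$ gives $g_{m,n,i}(x)$ the value $\sigma\varepsilon$ for the first device and $-\sigma\varepsilon$ for the second.

Deploying the $B$ matched servers maximizes $DU$, and we prescribe this deployment in $\mathcal P_A$. By serving the positive devices, the oracle earns $\beta(\ell_i)+\varepsilon\ell_i$ per server and round. By (10), the policy earns at most
$$\beta(\ell_i)+\varepsilon\sum_{\text{couples}}\sigma\chi$$
at that server, where each $\chi\in[-1,1]$ is determined by its decision. An undeployed server corresponds to $A=\emptyset$.

Fix a round and a couple, and condition on all other signs. At most $2T_0$ earlier observations depend on $\sigma$. Flipping $\sigma$ changes the success probability of each by at most $\varepsilon$, within $[0.7,0.9]$. The bound $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$ gives divergence at most $12\varepsilon^2$ per observation.

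Here $T_0\le2\varepsilon_*^{-2}$. By the chain rule, the divergence between the two laws of the history is at most $48c_0^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Therefore
$$\mathbb E[\sigma\chi]=\tfrac12\big(\mathbb E[\chi\mid\sigma=1]-\mathbb E[\chi\mid\sigma=-1]\big)\le\tfrac12.$$
The expected regret is at least $B\ell_i\varepsilon/2\ge K\varepsilon/4$ per round.

**Step 4: Long epochs.** Now $T_0=\tau$, so each type lasts one epoch. Each of the $2B$ matched servers has capacity $Z$ and covers exactly $\ell_i$ devices. Arrange these servers in $B$ couples. For each type and couple, a sign decides which server has $g_{m,n,i}(x)=\varepsilon$ for all its covered devices. The other server has the value $-\varepsilon$.

Any $B$ matched servers maximize $DU$. By deploying the positive ones, the oracle earns $B(\beta(\ell_i)+\varepsilon\ell_i)$ per round.

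The policy's deployment is independent of the current signs. By (10), a deployed server earns at most $\beta(\ell_i)+\varepsilon\ell_i$ per round if it is positive, and at most $\beta(\ell_i)$ otherwise. This holds whatever is learned during the epoch. Each deployed server is positive with probability at most $1/2$, so the expected regret is again at least $K\varepsilon/4$ per round.

In both cases the regret averaged over the signs is at least $c_0KT\varepsilon_*/4$. Some choice of signs attains this average. ∎

## REFERENCES

[1] S. Fu, F. Dong, X. Xu, D. Shen, M. Bilal, and S. Dustdar, "CODEA: Online container deployment and edge association for multi-edge federated synergy learning," *IEEE Trans. Mobile Comput.*, 2026, doi:10.1109/TMC.2026.3684059.

[2] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[3] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Ann. Statist.*, vol. 41, 2013.

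[4] A. Nika, S. Elahi, and C. Tekin, "Contextual combinatorial volatile multi-armed bandit with adaptive discretization," in *Proc. AISTATS*, 2020.

[5] L. Chen, J. Xu, and Z. Lu, "Contextual combinatorial multi-armed bandits with volatile arms and submodular reward," in *Proc. NeurIPS*, 2018.

[6] Y. Li, Y. Wang, and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," in *Proc. COLT*, 2019.

[7] H. Qin and C. Zhang, "Optimal and efficient contextual combinatorial semi-bandits with general function approximation," 2026, *arXiv:2607.13686*.

[8] Z. Ye, R. Wang, X. Liu, and S. Li, "Near-optimal regret for efficient stochastic combinatorial semi-bandits," 2025, *arXiv:2508.06247*.

[9] C. Tekin and M. Liu, "Online learning in decentralized multiuser resource sharing problems," 2012, *arXiv:1210.5544*.

[10] T. Boyarski, A. Leshem, and V. Krishnamurthy, "Distributed learning in congested environments with partial information," 2021, *arXiv:2103.15901*.

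[11] X. Wang, H. Xie, and J. C. S. Lui, "Multiple-play stochastic bandits with shareable finite-capacity arms," 2022, *arXiv:2206.08776*.

[12] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," in *Proc. ICML*, 2013.

[13] R. Jiang and C. Ma, "Batched nonparametric contextual bandits," 2024, *arXiv:2402.17732*.

[14] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[15] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *J. Mach. Learn. Res.*, vol. 3, 2002.

[16] L. Li, M. L. Littman, and T. J. Walsh, "Knows what it knows: A framework for self-aware learning," in *Proc. ICML*, 2008.

[17] M. S. Bartlett, "Fitting a straight line when both variables are subject to error," *Biometrics*, vol. 5, 1949.

[18] A. Yatchew, "An elementary estimator of the partial linear model," *Econ. Lett.*, vol. 57, 1997.

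[19] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. FOCS*, 2003.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.
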